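# THE RANK COST OF LOW-RANK ITERATIVE REFINEMENT WITHOUT RECOMPRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed precision iterative refinement builds an accurate low-rank approximation from low precision corrections, which it recompresses in high precision. We ask what rank is needed if the recompression is given up and the corrections are chosen in the best possible way. Our answer rests on a conservation law. Suppose that each left or right vector of the corrections lies at relative distance at least $\delta\le 1/16$ from the span of the earlier ones and of the column or row space of the input. Then the sum of the $p$th powers of the singular values of the residual never falls below its initial value, for a nearly optimal exponent $p\approx 1/\log_2(1/\delta)$. As a consequence, if $\delta$ is of the order of the unit roundoff $u_\ell$ and $u_\ell$ is small enough, accuracy $O(u_\ell^k)$ for a fixed matrix of rank $r$ requires rank $(2^k-1)r$. Plain refinement attains this rank. For ranks small compared with the dimensions, we show that the law applies with high probability in two settings: adaptive algorithms whose vectors carry independent, well spread rounding errors, and integer factors of full column rank when the input has random singular subspaces. Under a similar condition on the leaf matrices, it extends to the Tucker, tensor-train, and hierarchical Tucker formats.

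**Key words.** Low-rank approximations, mixed precision algorithms, iterative refinement, recompression, Schatten quasi-norms, lower bounds, tensor decompositions.

**AMS subject classifications.** 65F55, 65G50, 15A42, 15A69

## 1. Introduction.

A low-rank approximation (LRA) replaces a large matrix or tensor by a product of small factors. Low precision arithmetic makes these factors cheaper to compute and store, but limits their accuracy to about the unit roundoff $u_\ell$. Baboulin, Kaya, Mary, and Robeyns [3] overcome this limit by iterative refinement. They repeatedly compute a low precision LRA of the residual and add it to the current factors, so that $k$ corrections give accuracy $O(u_\ell^k)$.

One factorization in their method remains in high precision: the recompression of the sum after each step. They motivate it by an upper estimate, according to which the rank could otherwise triple at every iteration. This leaves open whether the growth is real. A better kernel might use redundant vectors, anticipate later errors, reoptimize the weights of earlier terms, or recompress in low precision. Counting bits suggests that a rank of order $kr$ might suffice for an input of rank $r$. We therefore ask: *what is the smallest rank at which a sum of low precision corrections can reach a given accuracy?*

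Most analyses of low precision LRA give upper bounds. Amestoy et al. [1] assign precisions to singular vectors according to the singular values. Saha et al. [16] bound the error of a randomized factorization with quantized factors. El Mountasser and Jbilou [6] give a sufficient condition for an increase in rank to offset a decrease in precision. Liao et al. [11] bound the propagation of errors in inexact deflation. Among optimality results, Gribonval et al. [8] find the best quantization of a single rank-one term. Sao et al. [17] bound from below the error of one dithered product, and Zhang and Saab [20] that of a dense quantized matrix plus a low-rank one. We know of no earlier lower bound on the rank accumulated by adaptive corrections.

In this paper we obtain such a bound from one property of rounding: it pushes each new vector out of the span of the previous ones and of the singular vectors of the input, by a relative amount $\delta$. We prove that corrections with this property cannot reduce $\sum_i\sigma_i^p$, where the $\sigma_i$ are the singular values of the residual and $1/p\approx\log_2(1/\delta)$. The residual can then only become small by spreading over many singular values.

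The closest inequalities that we know are of two kinds. Marsaglia and Styan [12] show that ranks add when the column spaces and the row spaces intersect trivially, which says nothing about magnitudes. Rotfel'd's inequality, strengthened by Yue and So [19], shows that a rank-one update of norm $c$ lowers $\sum_i\sigma_i^p$ by at most $c^p$. Our angle condition removes this loss entirely.

The resulting rank bound applies to every spectrum, and allows for a given number of additional exact columns. For a fixed input of rank $r$, with $\delta$ of order $u_\ell$ and $u_\ell$ small enough, it equals $(2^k-1)r$, and plain refinement attains it. In this setting no kernel avoids exponential growth, and the factor 3 found in [3] for one refinement step is optimal.

Some condition on the vectors is necessary. Multiword arithmetic [7] represents a rank-$r$ product with $rk(k+1)/2$ terms, by using each stored vector in several of them. We show that exact linear dependence is essential to any such saving: for inputs with random singular subspaces, the exponential bound holds for all integer factors of full column rank, as long as the rank is small compared with the dimension.

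Section 2 proves the conservation law and the rank bounds. Section 3 verifies their hypothesis for random rounding errors and for integer factors. Section 4 treats tensors, and section 5 concludes.

**1.1. Notations.** All matrices are real, and $\|\cdot\|$ is the Euclidean or spectral norm. The singular values of $E$ are $\sigma_1(E)\ge\sigma_2(E)\ge\cdots$, padded with zeros, and $N(E,t)$ is the number of them that exceed $t$. The input $X\in\mathbb R^{m\times n}$ satisfies $\|X\|\le1$, its SVD truncated to $r$ terms is $X_r$, and $\varepsilon\in(0,1)$ is the target accuracy.

We write $\operatorname{vol}(A)=\det(A^TA)^{1/2}$ and $z_+=\max(z,0)$. The orthogonal projector onto the complement of a subspace $\mathcal U$ is $P_{\mathcal U}^\perp$. We use Weyl's inequalities and Mirsky's inequality [13]:

$$|N(E+G,t)-N(E,t)|\le\operatorname{Rank}(G),\qquad |\sigma_i(E+G)-\sigma_i(E)|\le\|G\|,\tag{1.1}$$

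$$\sum_i|\sigma_i(E+G)-\sigma_i(E)|\le\sum_i\sigma_i(G).\tag{1.2}$$

Throughout, $0<\delta\le1/16$, and $p$ and $\lambda$ are defined by

$$2\delta^p=1+\delta^2,\qquad \lambda=p\,\delta^p.\tag{1.3}$$

Thus $p=(1-\log_2(1+\delta^2))/\log_2(1/\delta)\le1/4$.

## 2. Iterative refinement without recompression.

We begin with an example. Let

$$X=e_1e_1^T\in\mathbb R^{2\times 2},\qquad F=xx^T,\qquad x=(\sqrt{1-\delta^2},\ \delta)^T.\tag{2.1}$$

The residual $X-F$ is symmetric, with trace $0$ and determinant $-\delta^2$. The correction has therefore replaced one singular value equal to $1$ by two equal to $\delta$. Repeating the step produces a binary tree along which $\sum_i\sigma_i^q$ is constant when $2\delta^q=1$, as in Kraft's inequality for prefix codes. We will show that no other choice of corrections does substantially better.

Our reference method is Algorithm 2.1. It is the method of [3] with the recompression removed and with absolute truncation thresholds.

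**Algorithm 2.1** Iterative refinement without recompression.

> **Input:** $X$, the accuracy $\varepsilon$, and a kernel LRA with contraction factor $\phi\in(0,1)$.
> **Output:** low-rank factors $F$ of $X$.
> 1. Set $F=0$ and $k=\lceil\log\varepsilon/\log\phi\rceil$.
> 2. For $j=1,\dots,k$, set $\eta_j=\varepsilon\phi^{j-k}$ and $F\leftarrow F+\mathrm{LRA}(X-F,\eta_j/2)$.

The sum is formed by concatenating the factors. We take the residuals to be exact; see [3] for the effect of their rounding errors.

**2.1. Error analysis.** We use two separate assumptions. For the upper bounds, we assume that the computed $G=\mathrm{LRA}(E,t)$ satisfies

$$\operatorname{Rank}(G)\le N(E,t),\qquad\|E-G\|\le t+\tfrac{\phi}{2}\|E\|.\tag{2.2}$$

A truncated SVD with rounded factors does so with $\phi=O(u_\ell)$. For the lower bounds, we assume only the following property of the output.

**Definition 2.1.** Nonzero vectors $x_1,\dots,x_R$ are *$\delta$-independent over* a subspace $\mathcal U$ if, for every nonempty $S\subseteq\{1,\dots,R\}$,

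$$\operatorname{vol}\big(P_{\mathcal U}^\perp[x_j]_{j\in S}\big)\ge\delta^{|S|}\prod_{j\in S}\|x_j\|.\tag{2.3}$$

A matrix $F$ is *$\delta$-independent of* $Y$ if $F=\sum_{j=1}^Rc_jx_jy_j^T$ for some real weights $c_j$, where the $x_j$ are $\delta$-independent over $\operatorname{range}(Y)$ and the $y_j$ over $\operatorname{range}(Y^T)$.

By Gram–Schmidt, the volume in (2.3) is the product of the distances from each vector to the span of $\mathcal U$ and of its predecessors in $S$, taken in any order. Hence a sufficient condition is that, in some order,

$$\operatorname{dist}\big(x_j,\ \mathcal U+\operatorname{span}(x_1,\dots,x_{j-1})\big)\ge\delta\|x_j\|\quad\text{for all }j.\tag{2.4}$$

For $T>0$, let $\Phi_T(E)=\sum_i\min(\sigma_i(E),T)^p$. We first analyze a single update. The proof optimizes over the difference of two counting functions, a finite-dimensional form of Krein's spectral shift function [10].

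**Lemma 2.2.** *Let $c>0$, and let $x,y$ be unit vectors with $\alpha=\operatorname{dist}(x,\operatorname{range}E)>0$ and $\beta=\operatorname{dist}(y,\operatorname{range}E^T)>0$. Then*

$$\Phi_T(E-cxy^T)\ge\Phi_T(E)+\lambda\min(c,T)^p\log\frac{\alpha\beta}{\delta^2}.\tag{2.5}$$

*Proof.* By scaling $E$, $c$, and $T$ together, we may assume that $\min(c,T)=1$. Let $E=U\Sigma V^T$ be a compact SVD with singular values $\sigma_1,\dots,\sigma_\rho$, and let

$$E'=E-cxy^T=[U\ x]\operatorname{diag}(\Sigma,-c)[V\ y]^T.$$

The triangular QR factors of $[U\ x]$ and $[V\ y]$ have determinants $\alpha$ and $\beta$. Hence $E'$ has $\rho+1$ nonzero singular values $\sigma'_i$, and

$$\prod_{i=1}^{\rho+1}\sigma_i'=c\,\alpha\beta\prod_{i=1}^{\rho}\sigma_i.\tag{2.6}$$

Let $\xi(t)=N(E',t)-N(E,t)$. By (1.1) and (1.2),

$$\xi(t)\in\{-1,0,1\},\qquad\int_0^\infty|\xi(t)|\,dt\le c.\tag{2.7}$$

Define $\psi(t)=\min(t,T)^p-\lambda\log t$ and $D=\sum_{i\le\rho+1}\psi(\sigma'_i)-\sum_{i\le\rho}\psi(\sigma_i)$. By (2.6),

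$$\Phi_T(E')-\Phi_T(E)=D+\lambda\log(c\,\alpha\beta).\tag{2.8}$$

For $s>0$ we have $\psi(s)=\psi(\delta)+\int_0^\infty(\mathbf 1_{t<s}-\mathbf 1_{t<\delta})\psi'(t)\,dt$. Summing over the singular values gives $D=\psi(\delta)+\int_0^\infty(\xi-\mathbf 1_{t<\delta})\psi'\,dt$. With $\mu=\lambda/c\le\lambda$, (2.7) then yields

$$D\ge\psi(\delta)-\mu c+\int_0^\infty g\,dt,\qquad g=(\xi-\mathbf 1_{t<\delta})\psi'+\mu|\xi|.\tag{2.9}$$

We bound $g$ pointwise. On $(0,1)$ we have $\psi'(t)=p(t^p-\delta^p)/t$, and we set $e=(\lambda-|\psi'|)_+$.

- On $(0,\delta)$, $\psi'<0$. If $\xi=1$ then $g=\mu$, and otherwise $g\ge|\psi'|\ge\lambda-e$. Hence $g\ge\mu-e$.
- On $(\delta,1)$, $\psi'>0$. If $\xi\ne0$ then $g\ge\mu-\psi'$, and otherwise $g=0\ge\lambda-\psi'-e$. Hence $g\ge\mu-\psi'-e$.

The elementary estimate $\int_0^1e\,dt\le\delta^2$ is proved in Appendix A. Since $\psi(1)=1$, we obtain

$$\int_0^1g\,dt\ge\mu-1+\psi(\delta)-\delta^2.\tag{2.10}$$

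On $(1,\infty)$ we have $g\ge-(|\psi'|-\mu)_+$, and we claim that

$$\int_1^\infty g\,dt\ge\mu(c-1)-\lambda\log c.\tag{2.11}$$

If $c>1$, then $T=1$ and $|\psi'|=\lambda/t$, so (2.11) follows by integrating $\mu-\lambda/t$ over $(1,c)$. If $c=1$, then $\mu=\lambda$ and it suffices to show that $|\psi'|\le\lambda$ on $(1,\infty)$. This is clear for $t>T$. For $1<t<T$ it amounts to $t^p\le\delta^p(1+t)$, which holds because $t^p\le\sqrt t\le(1+t)/2$ and $\delta^p\ge1/2$.

Combining (2.9)–(2.11) with (1.3), we find

$$D\ge2\psi(\delta)-1-\delta^2-\lambda\log c=-\lambda\log(c\,\delta^2).$$

Substituting in (2.8) proves (2.5). ∎

We can now state the conservation law.

**Theorem 2.3.** *If $F$ is $\delta$-independent of $Y$, then for every integer $h\ge0$,*

$$\sum_{i>h}\sigma_i(Y-F)^p\ \ge\ \sum_{i>h}\sigma_i(Y)^p.\tag{2.12}$$

*The statement is false for every exponent larger than $1/\log_2(1/\delta)=p\,(1+O(\delta^2))$.*

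*Proof.* Normalize the vectors, drop the zero terms, absorb the signs, and order the terms so that $c_1\ge\dots\ge c_R>0$. Let $\alpha_j$ be the distance from $x_j$ to $\operatorname{range}(Y)+\operatorname{span}(x_1,\dots,x_{j-1})$, and define $\beta_j$ likewise for $y_j$. By (2.3),

$$L_j:=\sum_{i\le j}\log\frac{\alpha_i\beta_i}{\delta^2}\ge0,\qquad L_0=0.$$

The distances from $x_j$ and $y_j$ to the column and row spaces of $Y-\sum_{i<j}c_ix_iy_i^T$ are at least $\alpha_j$ and $\beta_j$. Let $w_j=\min(c_j,T)^p$ and $w_{R+1}=0$. Applying Lemma 2.2 to each term and summing by parts gives

$$\Phi_T(Y-F)-\Phi_T(Y)\ge\lambda\sum_{j=1}^Rw_j(L_j-L_{j-1})=\lambda\sum_{j=1}^R(w_j-w_{j+1})L_j\ge0.$$

If $\sigma_{h+1}(Y)=0$, then (2.12) is trivial. Otherwise we take $T=\sigma_{h+1}(Y)$ and obtain

$$\sum_{i>h}\sigma_i(Y-F)^p\ge\Phi_T(Y-F)-hT^p\ge\Phi_T(Y)-hT^p=\sum_{i>h}\sigma_i(Y)^p.$$

Example (2.1), with $h=0$, rules out every exponent $q$ such that $2\delta^q<1$. ∎

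The exponent in Theorem 2.3 does not depend on the dimensions, the spectrum, or the number of terms. The weights are arbitrary, so they may be chosen in exact arithmetic after all the vectors are known.

**2.2. Complexity analysis.** The cost of storing and applying $F$ is proportional to its rank, which we now bound from both sides. In the lower bound we allow an additional exact term $H$, which may depend on $F$.

**Theorem 2.4.** *Let $r=N(X,\varepsilon)$ and let $F$ be $\delta$-independent of $X_r$. If $\|X-H-F\|\le\varepsilon$ for some matrix $H$ of rank at most $h\le r$, then*

$$\operatorname{Rank}(F)\ge\sum_{i=h+1}^r\left[\Big(\frac{\sigma_i(X)}{2\varepsilon}\Big)^p-1\right].\tag{2.13}$$

*Proof.* We have $\|X_r-F-H\|\le2\varepsilon$, so $\sigma_{h+1}(X_r-F)\le2\varepsilon$. The rank of $X_r-F$ is at most $r+\operatorname{Rank}(F)$. Theorem 2.3 with $Y=X_r$ therefore gives

$$(r+\operatorname{Rank}(F)-h)(2\varepsilon)^p\ge\sum_{i=h+1}^r\sigma_i(X)^p.\qquad∎$$

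**Theorem 2.5.** *Under assumption (2.2), the output of Algorithm 2.1 satisfies $\|X-F\|\le\varepsilon$ and*

$$\operatorname{Rank}(F)\le\sum_{j=1}^k2^{k-j}N(X,\eta_j/2)\le\sum_{i:\ \sigma_i(X)>\varepsilon/2}\big(2^{\lceil k_i\rceil}-1\big),\qquad k_i=\frac{\log(2\sigma_i(X)/\varepsilon)}{\log(1/\phi)}.\tag{2.14}$$

*Proof.* The initial error is at most $1\le\eta_0:=\varepsilon\phi^{-k}$. If the error before step $j$ is at most $\eta_{j-1}$, then after that step it is at most $\eta_j/2+\phi\eta_{j-1}/2=\eta_j$. The final error is thus at most $\eta_k=\varepsilon$.

Let $R_j$ be the rank after step $j$. By (1.1) and (2.2), the $j$th correction has rank at most $R_{j-1}+N(X,\eta_j/2)$. Hence $R_j\le2R_{j-1}+N(X,\eta_j/2)$, which gives the first inequality. The second follows because $\sigma_i(X)>\eta_j/2$ if and only if $k-j<k_i$. ∎

The two bounds have the same form: a singular value that lies $k_i$ words above the target accuracy costs about $2^{k_i}-1$ columns. A word has $1/p$ bits in (2.13) and $\log_2(1/\phi)$ bits in (2.14). For example, with $r$ unit singular values, $\delta=2^{-10}$, $\varepsilon=10^{-13}$, and $h=0$, the lower bound exceeds $17r$.

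To compare the bounds exactly, we define the *small roundoff regime*: $X$ and $k$ are fixed, $u_\ell\to0$, and $\delta$ and $\phi$ lie between positive constant multiples of $u_\ell$. In this regime,

$$(Cu_\ell^j)^p\to2^{-j}\quad\text{for all constants }C>0,\ j\ge0.\tag{2.15}$$

**Corollary 2.6.** *Let $X$ have rank $r$ and let $h\le r$. In the small roundoff regime, suppose that $F$ is $\delta$-independent of $X$ and that $\|X-H-F\|=O(u_\ell^k)$ with $\operatorname{Rank}(H)\le h$. Then, for $u_\ell$ small enough,*

$$\operatorname{Rank}(F)\ge(2^k-1)(r-h).$$

*Under (2.2), Algorithm 2.1 applied to $X-X_h$ with $\varepsilon=\phi^k$ reaches this accuracy with at most this rank.*

*Proof.* Apply Theorem 2.4 with $\varepsilon=Cu_\ell^k$. By (2.15), the right-hand side of (2.13) tends to $(2^k-1)(r-h)$, and the left-hand side is an integer. The second claim is the first inequality in (2.14). ∎

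**2.3. Role of the recompression threshold.** The conservation law also shows how recompression must be tuned. As printed, [3, Alg. 2.1] recompresses at the final accuracy $\varepsilon$ in every iteration. For independent corrections, this removes nothing until that accuracy is reached.

**Proposition 2.7.** *Let $X$ have rank $r$ and let $1\le s<k$, in the small roundoff regime. Let $G_0=0$, and suppose that the corrections $F_j$ and the recompressed iterates $G_j$, for $j=1,\dots,s$, satisfy*

$$\operatorname{Rank}(F_j)\le\operatorname{Rank}(X-G_{j-1}),\quad\operatorname{Rank}(G_j)\le\operatorname{Rank}(G_{j-1}+F_j),\quad\|G_j-G_{j-1}-F_j\|=O(u_\ell^k).$$

*If $F=F_1+\dots+F_s$ is $\delta$-independent of $X$ and $\|X-G_s\|=O(u_\ell^s)$, then $\operatorname{Rank}(G_s)=(2^s-1)r$ for $u_\ell$ small enough.*

*Proof.* By induction, $\operatorname{Rank}(F_j)\le2^{j-1}r$ and $\operatorname{Rank}(G_j)\le(2^j-1)r$. Let $D=(2^s-1)r-\operatorname{Rank}(G_s)\ge0$. The matrix $X-F$ has rank at most $2^sr$ and norm $O(u_\ell^s)$. It lies within $O(u_\ell^k)$ of $X-G_s$, so its singular values beyond index $2^sr-D$ are $O(u_\ell^k)$. Theorem 2.3 and (2.15) give

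$$r\le(2^sr-D)2^{-s}+D\,2^{-k}+o(1).$$

Since $s<k$ and $D$ is an integer, $D=0$ for small $u_\ell$. ∎

For $s=3$ the rank is $7r$, above the bound $3r$ of [3, eq. (2.28)]. That bound presupposes truncation at the *current* accuracy, which is also what the ranks reported in the experiments of [3] reflect. Such a truncation does suffice. If $\|X-G\|\le\eta$, then by (1.1), discarding the singular values of $G$ that are at most $\eta$ leaves rank at most $r$ and error at most $2\eta$.

## 3. Application to matrix low-rank approximation.

We now verify Definition 2.1 in two settings and determine $\delta$ in each. In the first, the input is arbitrary and the rounding errors are random. In the second, the input is random and the factors are arbitrary integer matrices of full column rank.

**3.1. Random rounding errors.** In the spirit of probabilistic rounding error analysis [9], suppose that rounding a vector $x$ returns $\widehat x=x+\zeta$. We assume that, conditionally on everything computed before, the entries $\zeta_i$ are independent and satisfy

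$$|\zeta_i|\le a,\qquad v:=\sum_i\operatorname{Var}(\zeta_i)\ge n_*a^2,\qquad\nu\|\widehat x\|\le\sqrt v.\tag{3.1}$$

Here $a>0$ and $v$ may depend on $x$, while $\nu\in(0,1/8]$ and $n_*$ are fixed. The parameter $\nu$ measures the relative size of the error, and $n_*$ the number of entries over which it is spread. Two examples follow.

- *Dithered fixed point.* For nonzero $x\in\mathbb R^n$ and $b\ge2$, let $\Delta=2^{-b}\|x\|_\infty$ and $\widehat x_i=\Delta\operatorname{round}(x_i/\Delta+w_i)$, with the $w_i$ independent and uniform on $[-1,1]$. Then $|\zeta_i|\le3\Delta/2$ and $\|\widehat x\|\le\sqrt n\,\Delta(2^b+3/2)$. Writing $w_i$ as a uniform variable on $[-1,0]$ plus an independent fair bit shows that $\operatorname{Var}(\zeta_i)\ge\Delta^2/4$. Hence (3.1) holds for every $x$, with $n_*=n/9$ and $\nu=1/(2^{b+1}+3)$.
- *Floating-point model.* Let $\widehat x_i=x_i(1+\epsilon_i)$, with independent $|\epsilon_i|\le u_\ell$ of variance at least $\theta^2u_\ell^2$. Then (3.1) holds with $\nu=\theta u_\ell/(1+u_\ell)$, provided that $\theta^2\|x\|^2\ge n_*\|x\|_\infty^2$.

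We allow any algorithm of the following form. It knows $X$ and computes exactly. It chooses vectors adaptively, designates each as a left or a right vector, and has it rounded. It finally outputs $F=\sum_jc_j\widehat x_j\widehat y_j^T$ with arbitrary weights, using each rounded vector at most once. Since vectors may be discarded, this includes recompression steps whose output is rounded.

**Theorem 3.1.** *Let $Y$ be a fixed matrix of rank $r$. Suppose that such an algorithm rounds at most $M$ vectors, and that (3.1) holds with $n_*\ge\max(5000,\,4(M+r))$. With probability at least $1-2Me^{-n_*/256}$, its output is $(\nu/2)$-independent of $Y$.*

*Proof.* We follow the method of Tao and Vu [18] for the distance from a random vector to a subspace. Condition on the past. Let $\mathcal W$ be spanned by $\operatorname{range}(Y)$ and the earlier left vectors, or by $\operatorname{range}(Y^T)$ and the earlier right vectors, as appropriate. Then $\dim\mathcal W\le n_*/4$. The function $f(\zeta)=\|P_{\mathcal W}^\perp(x+\zeta)\|$ is convex and 1-Lipschitz, and

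$$\mathbb Ef^2\ge\sum_i\operatorname{Var}(\zeta_i)(P_{\mathcal W}^\perp)_{ii}\ge v-a^2\dim\mathcal W\ge3v/4.$$

Let $\bar f$ be a median of $f$. By Talagrand's inequality [5, Thm. 7.12], each of the events $f>\bar f+t$ and $f<\bar f-t$ has probability at most $2e^{-t^2/(16a^2)}$. Integration gives $\mathbb E(f-\bar f)^2\le64a^2$, and so

$$\bar f\ge\sqrt{3v}/2-8a\ge3\sqrt v/4,$$

because $n_*\ge5000$. Taking $t=\sqrt v/4$ shows that $f\ge\sqrt v/2\ge(\nu/2)\|\widehat x\|$, except with probability at most $2e^{-n_*/256}$. A union bound gives (2.4) for all the left vectors and for all the right vectors. Property (2.3) then holds for every subfamily. ∎

For dithered fixed point, Theorem 2.4 thus applies with $\delta=1/(2^{b+2}+6)$, that is, $1/p\approx b+2$ independently of the dimensions. A truncated SVD with dithered singular vectors also satisfies (2.2), with $\phi=O(\max(m,n)2^{-b})$. One kernel can therefore meet both hypotheses of Corollary 2.6.

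**3.2. Integer factors.** A deterministic method could choose its rounding errors deliberately. The next result shows that, for most inputs, integrality alone turns linear independence into $\delta$-independence.

**Theorem 3.2.** *Let $r,R_0\ge1$ satisfy $q=n-r-R_0\ge1$, and let $\kappa=(n+1)/q$. Let $\mathcal U$ be a uniformly distributed $r$-dimensional subspace of $\mathbb R^n$. With probability at least $1-2^{1-n}$, the following holds for all $b\ge0$ simultaneously. Every family of at most $R_0$ linearly independent vectors of $\mathbb Z^n$ with entries bounded by $2^b$ in magnitude is $\delta$-independent over $\mathcal U$, where*

$$\delta=(36\cdot2^b\sqrt n)^{-\kappa}.\tag{3.2}$$

*Proof.* For a subspace $\mathcal W$ of dimension $j\le R_0$ with orthonormal basis $W$, let $s(\mathcal W)=\operatorname{vol}(P^\perp_{\mathcal U}W)$. For fixed $\mathcal W$, rotational invariance shows that $s(\mathcal W)^2$ has Wilks's distribution. It is distributed as a product of independent $\operatorname{Beta}(a_i,r/2)$ variables with $a_i=(n-r-i+1)/2$, for $i=1,\dots,j$ [2, sect. 8.4].

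We have $a_i-q/2\ge1/2$, and the beta function $\mathrm B$ decreases in each argument. Therefore

$$\mathbb E\,s(\mathcal W)^{-q}=\prod_{i=1}^j\frac{\mathrm B(a_i-q/2,\,r/2)}{\mathrm B(a_i,\,r/2)}\le\Big(\frac{\pi}{\mathrm B(n/2,n/2)}\Big)^j\le3^{nj}.$$

The last step uses $\mathrm B(n/2,n/2)\ge\frac12(3/16)^{n/2-1}$, obtained by restricting the defining integral to $[1/4,3/4]$.

Let $z_1,\dots,z_j$ be linearly independent integer vectors. By Markov's inequality, the bound

$$s(\operatorname{span}(z_1,\dots,z_j))^{-q}\le36^{nj}\prod_i\|z_i\|_\infty^{n+1}\tag{3.3}$$

fails with probability at most $12^{-nj}\prod_i\|z_i\|_\infty^{-n-1}$. At most $2n(3l)^{n-1}$ integer vectors have $\|z\|_\infty=l$, so $\sum_{z\ne0}\|z\|_\infty^{-n-1}\le2n3^n\le6^n$. Hence (3.3) holds for all such tuples with $j\le R_0$, except with probability at most $\sum_{j\ge1}2^{-nj}\le2^{1-n}$.

Assume that it holds. Let $Z\in\mathbb Z^{n\times j}$ have as columns any $j$ vectors of the family. Set $\mathcal W=\operatorname{range}(Z)$ and $D=\operatorname{vol}(Z)$.

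We choose short vectors spanning $\mathcal W$ as Bombieri and Vaaler [4] do. The section of $[-1,1]^n$ by $\mathcal W$ has $j$-dimensional volume at least $2^j$ [15]. By Minkowski's second theorem [14], this volume times the product of the successive minima of the lattice $Z\mathbb Z^j$ is at most $2^jD$. The lattice thus contains independent vectors $z_1,\dots,z_j$ with $\prod_i\|z_i\|_\infty\le D$, and (3.3) gives $s(\mathcal W)\ge(36^jD)^{-\kappa}$.

Let $\Pi$ be the product of the column norms of $Z$, so that $D\le\Pi\le(2^b\sqrt n)^j$. Since $\kappa>1$,

$$\frac{\operatorname{vol}(P_{\mathcal U}^\perp Z)}{\Pi}=\frac{D\,s(\mathcal W)}{\Pi}\ge\frac{36^{-j\kappa}D^{1-\kappa}}{\Pi}\ge(36^j\Pi)^{-\kappa}\ge\delta^j.\qquad∎$$

We call $F=UCV^T$ a *$b$-bit factorization of width $R$* if $C$ is real and diagonal, and $U,V\in\mathbb Z^{n\times R}$ have full column rank and entries bounded by $2^b$ in magnitude. This covers floating-point factors of full column rank, with $b=t+e$, if the significands have $t$ bits and the nonzero magnitudes in each column lie within a factor $2^e$ of one another.

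**Corollary 3.3.** *Let $X=Q_1\Sigma Q_2\in\mathbb R^{n\times n}$, where $\Sigma$ is fixed and $Q_1,Q_2$ are Haar orthogonal matrices. Each of the following holds with probability at least $1-2^{2-n}$.*

*(a) Fix $\varepsilon$ with $r=N(X,\varepsilon)\ge1$, and fix $1\le R_0<n-r$. Every $b$-bit factorization of width $R\le R_0$ with $\|X-F\|\le\varepsilon$ satisfies (2.13), with $h=0$ and $\delta$ given by (3.2).*

*(b) Let $X$ have rank $r$, and let $n$ be large enough in terms of $k$ and $r$. For all large integers $b$, the least width of a $b$-bit factorization with $\|X-F\|\le(18n2^{-b})^k$ is exactly $(2^k-1)r$.*

*Proof.* For (a), apply Theorem 3.2 to the column and row spaces of $X_r$, and then apply Theorem 2.4.

For (b), take $R_0=2^kr$. The event of Theorem 3.2 does not depend on $b$. As $b\to\infty$, the bound (2.13) tends to $(2^{k/\kappa}-1)r$. Since $\kappa\to1$ as $n\to\infty$, this exceeds $(2^k-1)r-1$ for large $n$.

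For the converse, run Algorithm 2.1 with the following kernel. Compute a truncated SVD, multiply each singular vector by $2^{b-1}$, and round it to an integer vector. If the result lies in the span of the columns already stored on its side, add a coordinate vector that does not. After scaling back, each entry has changed by at most $3\cdot2^{-b}$, so each factor has changed by at most $3n2^{-b}\le1$ in norm. Thus (2.2) holds with $\phi=18n2^{-b}$. The recurrence in the proof of Theorem 2.5 bounds the width by $(2^k-1)r<n$, so the required coordinate vector always exists. ∎

## 4. Application to tensor low-rank approximation.

For a tensor $Y$ of order $d$ and a set $I$ of modes, let $Y_{(I)}$ be the matricization whose rows are indexed by the modes in $I$. Each rank in the Tucker, tensor-train (TT), and hierarchical Tucker (HT) formats is the rank of such a matrix. We show that a condition on two leaf matrices controls every rank that separates them, even if the other cores are exact.

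Let $F=F_1+\dots+F_k$. For a mode $\mu$, let $\mathcal L_0^\mu$ be the span of the mode-$\mu$ fibers of $Y$, and let $\mathcal L_j^\mu$ be a subspace containing those of $F_j$. In the Tucker and HT formats we may take the range of the leaf matrix of $F_j$. In the TT format the first and last cores play this role for $\mu=1$ and $\mu=d$. Our assumption is

$$\operatorname{dist}(z,\ \mathcal L_0^\mu+\dots+\mathcal L_{j-1}^\mu)\ge\delta\|z\|\quad\text{for all }z\in\mathcal L_j^\mu,\ j=1,\dots,k.\tag{4.1}$$

**Theorem 4.1.** *If (4.1) holds for one mode in $I$ and one mode outside $I$, then $F_{(I)}$ is $\delta$-independent of $Y_{(I)}$. If moreover $Y$ and $F$ both lie within $\varepsilon$ of a tensor $X$ in the Frobenius norm, then, with $r_I=\operatorname{Rank}(Y_{(I)})$,*

$$\operatorname{Rank}(F_{(I)})\ge\sum_{i=1}^{r_I}\left[\Big(\frac{\sigma_i(Y_{(I)})}{2\varepsilon}\Big)^p-1\right].\tag{4.2}$$

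*Proof.* Let $\mu\in I$ satisfy (4.1). Let $\mathcal W_j$ be the space of arrays indexed by the modes in $I$ whose mode-$\mu$ fibers all lie in $\mathcal L^\mu_0+\dots+\mathcal L^\mu_{j-1}$. It contains the ranges of $Y_{(I)}$ and of $(F_l)_{(I)}$ for $l<j$. A vector $z$ in the range of $(F_j)_{(I)}$ has all its mode-$\mu$ fibers in $\mathcal L_j^\mu$. Squaring (4.1) and summing over these fibers gives $\operatorname{dist}(z,\mathcal W_j)\ge\delta\|z\|$.

Expand each $(F_j)_{(I)}$ in its compact SVD. A left singular vector minus any combination of the others has norm at least 1, and hence distance at least $\delta$ from $\mathcal W_j$. The left singular vectors of all the corrections therefore satisfy (2.4) over $\operatorname{range}(Y_{(I)})$. The mode outside $I$ gives the same conclusion on the right.

Finally, $\|Y_{(I)}-F_{(I)}\|\le2\varepsilon$, and (4.2) follows from Theorem 2.3 as in the proof of Theorem 2.4. ∎

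We now check (4.1) in the model of subsection 3.1. Suppose that each leaf has at most $s$ columns, rounded together with independent errors satisfying (3.1). Assume the dimension condition of Theorem 3.1, with $r$ an upper bound on $\dim\mathcal L_0^\mu$. We repeat its proof, conditioning also on the other columns of the leaf. With the same probability, each column $\widehat x_i$ then lies at distance at least $(\nu/2)\|\widehat x_i\|$ from the span of the earlier spaces and of the other columns. For $z=\sum_ia_i\widehat x_i$, the distance in (4.1) is therefore at least

$$(\nu/2)\max_i|a_i|\,\|\widehat x_i\|\ge\nu\|z\|/(2s).$$

Thus (4.1) holds with $\delta=\nu/(2s)$.

The bound is again sharp in the small roundoff regime. Let $X=Y$, and suppose that $k$ corrections satisfying (4.1) reach accuracy $O(u_\ell^k)$. By (4.2) and (2.15), $\operatorname{Rank}(F_{(I)})\ge(2^k-1)r_I$ for small $u_\ell$. Equality holds if no correction has larger rank than the residual it approximates, since the ranks then satisfy $R_j\le2R_{j-1}+r_I$.

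## 5. Conclusion.

We have shown that $\delta$-independent corrections cannot reduce the Schatten quasi-norm of the residual whose index is about the reciprocal of the number of bits. In the small roundoff regime, $k$ words of accuracy then cost exactly $2^k-1$ columns per singular value, and plain refinement is optimal among such methods. To avoid this growth, a method must produce dependent or nearly dependent vectors. High precision recompression at the current accuracy does so by aligning them with the singular subspaces of the input, and multiword arithmetic does so by repeating them.

The constants in section 3 are not optimized, and we have not measured $\delta$ for practical kernels. For deterministic floating-point rounding, our guarantee is limited to Corollary 3.3, whose exponent depends on the dimension and on the dynamic range of the columns. Finding the best exponent in that setting remains open.

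## REFERENCES

[1] P. R. Amestoy, O. Boiteau, A. Buttari, M. Gerest, F. Jézéquel, J.-Y. L'Excellent, and T. Mary, *Mixed precision low rank approximations and their application to block low rank LU factorization*, IMA J. Numer. Anal., 43 (2023).

[2] T. W. Anderson, *An Introduction to Multivariate Statistical Analysis*, 3rd ed., Wiley, 2003.

[3] M. Baboulin, O. Kaya, T. Mary, and M. Robeyns, *Mixed precision iterative refinement for low-rank matrix and tensor approximations*, version of May 19, 2025.

[4] E. Bombieri and J. Vaaler, *On Siegel's lemma*, Invent. Math., 73 (1983), pp. 11–32.

[5] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[6] I. El Mountasser and K. Jbilou, *Low-precision rank compensation for matrices and tensor trains*, arXiv:2607.12969, 2026.

[7] M. Fasi, N. J. Higham, F. Lopez, T. Mary, and M. Mikaitis, *Matrix multiplication in multiword arithmetic: Error analysis and application to GPU tensor cores*, SIAM J. Sci. Comput., 45 (2023), pp. C1–C19.

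[8] R. Gribonval, T. Mary, and E. Riccietti, *Optimal quantization of rank-one matrices in floating-point arithmetic, with applications to butterfly factorizations*, preprint, 2023.

[9] N. J. Higham and T. Mary, *A new approach to probabilistic rounding error analysis*, SIAM J. Sci. Comput., 41 (2019), pp. A2815–A2835.

[10] M. G. Krein, *On the trace formula in perturbation theory*, Mat. Sbornik, 33 (1953), pp. 597–626.

[11] F. Liao, J. L. Kim, C. Barnum, and A. Kyrillidis, *On the error-propagation of inexact Hotelling's deflation for principal component analysis*, ICML, 2024, arXiv:2310.04283.

[12] G. Marsaglia and G. P. H. Styan, *When does rank(A+B) = rank(A) + rank(B)?*, Canad. Math. Bull., 15 (1972), pp. 451–452.

[13] L. Mirsky, *Symmetric gauge functions and unitarily invariant norms*, Quart. J. Math., 11 (1960), pp. 50–59.

[14] H. Minkowski, *Geometrie der Zahlen*, Teubner, 1910.

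[15] J. D. Vaaler, *A geometric inequality with applications to linear forms*, Pacific J. Math., 83 (1979), pp. 543–553.

[16] R. Saha, V. Srivastava, and M. Pilanci, *Matrix compression via randomized low rank and low precision factorization*, NeurIPS, 2023, arXiv:2310.11028.

[17] P. Sao, N. Miniskar, P. Valero-Lara, K. Teranishi, and S. Seal, *A nuclear-norm lower bound for dithered scalar quantization of matrix products*, arXiv:2609.05641, 2026.

[18] T. Tao and V. Vu, *On random ±1 matrices: Singularity and determinant*, Random Structures Algorithms, 28 (2006), pp. 1–23.

[19] M.-C. Yue and A. M.-C. So, *A perturbation inequality for the Schatten-p quasi-norm and its applications to low-rank matrix recovery*, arXiv:1209.0377, 2012.

[20] S. Zhang and R. Saab, *GPTQ-intrinsic LoRA: A near-optimal algorithm for low-precision quantization with low-rank adaptation*, arXiv:2606.01412, 2026.

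## Appendix A. The integral estimate in Lemma 2.2.

We prove that $\int_0^1e\,dt\le\delta^2$, where

$$e(t)=\lambda\Big(1-\frac{|(t/\delta)^p-1|}{t}\Big)_+,\qquad\lambda=\frac{p(1+\delta^2)}2.$$

For $t<\delta$, concavity gives $1-(t/\delta)^p\ge p(1-t/\delta)$. Hence $e(t)\le\lambda(1-p(\delta-t)/\delta^2)_+$, and

$$\int_0^\delta e\,dt\le\frac{\lambda\delta^2}{2p}=\frac{\delta^2(1+\delta^2)}4.$$

For $\delta\le t\le1$ we have $e=\lambda w_+/t$, where $w(t)=t+1-(t/\delta)^p$ is convex, $w(\delta)=\delta$, and $w(1)=2\delta^2/(1+\delta^2)$. Let $s=2\delta/p$ and $t_1=\delta(1+s)$. Since $\delta\le1/16$, we have $2\delta\log_2(1/\delta)\le1/2$ and $1-\log_2(1+\delta^2)\ge0.99$. Thus $s\le0.51$ and $t_1<1/2$. As $(1+s)(2+s)\le4$,

$$(1+s)^p-1\ge p\log(1+s)\ge\frac{2ps}{2+s}=\frac{4\delta}{2+s}\ge\delta(1+s),$$

which means that $w(t_1)\le0$. Also $w(1/2)=3/2-2^{1-p}/(1+\delta^2)<0$, because $p\le1/4$.

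By convexity, $w_+$ vanishes on $[t_1,1/2]$ and lies below its chords on $[\delta,t_1]$ and $[1/2,1]$. Therefore

$$\int_\delta^1e\,dt\le\frac{\lambda\delta s}2+\frac{\lambda w(1)}2=\frac{\delta^2(1+\delta^2)}2+\frac{p\delta^2}2.$$

The two integrals sum to at most $\delta^2\big(\tfrac34(1+\delta^2)+\tfrac18\big)<\delta^2$. ∎
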